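# Polylogarithmic Dimension Reduction for Doubling Subsets of ℓ_p

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for fixed $1<p<\infty$ and $\epsilon>0$, every $n$-point subset of $\ell_p$ with bounded doubling constant embeds with distortion $1+\epsilon$ into $\ell_p$ of dimension polylogarithmic in $n$. No snowflaking and no bound on the aspect ratio are needed. More generally, every doubling metric attains its optimal $\ell_p$ distortion, up to a factor $1+\epsilon$, in polylogarithmic dimension.

For $p>2$ the dimension is $(\log n)^{O(1/\sqrt\epsilon)}$, and this exponent has the right order. For small $\epsilon$, and $n$ large in terms of $\epsilon$, we construct subsets of $\ell_p$ whose doubling constant is bounded by a universal constant and which require dimension $(\log n)^{\Omega(1/\sqrt\epsilon)}$.

## 1 Introduction

This paper concerns the number of coordinates needed to represent a doubling metric in $\ell_p$. The *doubling constant* of a metric space $(X,d)$ is the least $\lambda$ such that every ball is contained in a union of $\lambda$ balls of half the radius. We speak of *doubling* metrics when $\lambda$ is bounded independently of $n=|X|$. The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse, and $c_p(X)$ is the least distortion of a map from $X$ into $\ell_p$, in any dimension.

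Neiman [Nei16] gave two instances in which a doubling metric achieves essentially its best distortion in few dimensions. The Laakso graph attains its Euclidean distortion, up to a constant factor, in $\mathbb{R}^3$. Also, every doubling metric embeds with distortion $1+\epsilon$ into $\ell_\infty$ of dimension $O_{\lambda,\epsilon}(\log n)$. Thus doubling subsets of $\ell_\infty$ enjoy the logarithmic dimension that the Johnson–Lindenstrauss lemma [JL84] provides in $\ell_2$. Doubling subsets of $\ell_1$ do not: they may need $n^{\Omega(1)}$ dimensions at any constant distortion [LMN05], as general subsets do [BC05]. This leaves all the other exponents.

**Question 1.** *For which $p$ does every $n$-point doubling subset of $\ell_p$ embed with low distortion into $\ell_p$ of dimension polylogarithmic in $n$?*

**Upper Bounds:** For snowflakes of doubling metrics, dimension independent of $n$ has been known since Assouad [Ass83], and almost isometric versions appear in [GK11, BRS11, BG14, Nei16]. These results do not apply to the metric itself. In fact, the dimension must grow with $n$. This was shown for $p>2$ in [LN14, BGN15], and recently for every infinite dimensional Banach space in [Ope26a]. For $1<p<\infty$, $p\ne2$, the best upper bound we know of is the bound $n^{o(1)}$ of [Ope26b], which holds for arbitrary subsets of $\ell_p$. We show that the answer to Question 1 is positive for every $p>1$.

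**Theorem 1.** *Let $1<p<\infty$ and $q=\min\{p,2\}$. For every $\lambda$ there is $C=C(p,\lambda)$ such that for all $0<\epsilon\le 1$ and $n\ge4$, every $n$-point metric space $X$ with doubling constant at most $\lambda$ embeds into $\ell_p^D$ with distortion at most $(1+\epsilon)\,c_p(X)$, where*
$$D\le(\log n)^{C\epsilon^{-1/q}} .$$
*In particular, if $X\subseteq\ell_p$ then the distortion is at most $1+\epsilon$.*

We prove Theorem 1 in Section 3 and Appendix A.

**Lower Bounds:** For $p>2$, Bartal, Gottlieb and Neiman [BGN15] found doubling subsets of $\ell_p$ that need $\Omega(\log n)$ dimensions at constant distortion. Naor and Ren [NR26] obtained the larger bound $(\log n)^{p/2-o(1)}$, using nets of high dimensional spheres, which are not doubling. In view of the cases $p=2$ and $p=\infty$, one might expect $O_\epsilon(\log n)$ dimensions to suffice for doubling sets when $2<p<\infty$. It turns out that no fixed power of $\log n$ works for all $\epsilon$.

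**Theorem 2.** *There is a universal constant $\lambda_0$, and for every $2<p<\infty$ a constant $c=c(p)>0$, with the following property. Whenever $(\log n)^{-c}\le\epsilon\le c$, there is a set of at most $n$ points in $\ell_p$, with doubling constant at most $\lambda_0$, such that every embedding of it into $\ell_p^D$ with distortion at most $1+\epsilon$ has*
$$D\ge(\log n)^{c/\sqrt\epsilon}.$$

We prove Theorem 2 in Section 4. For fixed $2<p<\infty$ and $\lambda\ge\lambda_0$, and $\epsilon$ in this range, the two theorems show that the worst case dimension for subsets of $\ell_p$ with doubling constant at most $\lambda$ is
$$(\log n)^{\Theta(1/\sqrt\epsilon)} .$$
We do not prove a matching lower bound for $1<p<2$.

**Techniques:** Sampling coordinates of an embedding fails because a coordinate may be very steep on a small part of the space. We cut each coordinate into pieces of controlled slope, and superpose the pieces sparsely at random. A decomposition by the size of increments, followed by sampling, is to our knowledge also the route of [Ope26b]. Our pieces come from Lipschitz truncation, a tool from the theory of Sobolev spaces [AF84, Haj96].

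The difficulty is that truncation errors accumulate over the distance scales. We overcome it by building the truncations from metrics that depend on a previous family of truncations, in such a way that a large error is reduced by a constant factor. This step uses $p>1$.

The lower bound uses a recursive construction and a potential function, as in [BGN15], together with approximation by affine maps, as in [BJL+99]. The recursion replaces parallelograms rather than edges. The potential is a special function in the style of Burkholder [Bur84], and it shows that an almost isometric embedding keeps using up coordinates.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_p$ norm, $\log$ for the binary logarithm, and $B_\rho(x,r)$ for a closed ball of a pseudometric $\rho$, omitting the subscript when $\rho=d$. The notation $a\lesssim b$ means $a=O(b)$. Implied constants may depend on $p$ and $\lambda$, and in Section 4 only on $p$.

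An *$r$-net* is a maximal set with pairwise distances greater than $r$. If the doubling constant is $\lambda$, then an $r$-net has at most $(4R/r)^{\log\lambda}$ points in a ball of radius $R\ge r$, and every subset has doubling constant at most $\lambda^2$. Every $n$-point subset of $\ell_p$ embeds isometrically into $\ell_p^{n(n-1)/2}$ [Bal90]. Every $n$-point metric has $c_p(X)=O(\log n)$ [Bou85].

Put $q=\min\{p,2\}$ and $J(a)=|a|^{p-1}\operatorname{sgn}a$, applied to vectors coordinatewise. For real $a,b$,
$$0\le |a+b|^p-|a|^p-pJ(a)b\lesssim |a|^{p-q}|b|^q+|b|^p .$$
When $p\ge2$ the middle expression is also $\gtrsim|b|^p$, a fact we call uniform convexity. By Hölder's inequality, for a unit vector $\varphi$ and any vector $W$,
$$\Big|\,\|a\varphi+W\|^p-|a|^p-pJ(a)\langle J\varphi,W\rangle\Big|\lesssim|a|^{p-q}\|W\|^q+\|W\|^p . \tag{1}$$

For a probability measure $\nu$ and a map $H$, let $\nu H$ be the mean of $H$. The next lemma is a form of the ball growing argument of [CKR04, FRT04, LN05]. Averaging over many radii removes the usual logarithmic loss.

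**Lemma 1.** *Let $\rho$ be a pseudometric on a finite set $X$, and let $a>0$, $L\ge2$, $s\ge1$. Suppose $Z\subseteq X$ satisfies $\rho(x,Z)\le a/2$ and $|Z\cap B_\rho(x,2La)|\le L^s$ for all $x$. Then there are probability measures $\nu_x$ on $Z\cap B_\rho(x,La)$ such that for all $x,y$:*

*(a) $\|\nu_x-\nu_y\|_1\le 8s\,\rho(x,y)/a$.*

*(b) If $H:X\to\ell_p$ satisfies $\|H(z)-H(v)\|\le\max\{a,\rho(v,z)\}$ for $v\in\{x,y\}$ and $z\in B_\rho(v,La)$, then*
$$\|\nu_xH-\nu_yH\|\le2\|H(x)-H(y)\|+8s\,\rho(x,y).$$

*Proof.* Let $\nu_{x,u}$ be uniform on $Z\cap B_\rho(x,u)$. Choose $u\in[a,La]$ with density $1/(u\ln L)$, and set $\nu_x=\mathbb{E}\,\nu_{x,u}$. Write $\delta=\rho(x,y)$ and $V(u)=\ln|Z\cap B_\rho(x,u)|$. For $u>2\delta$ we have $u-\delta\ge a/2$, and
$$\|\nu_{x,u}-\nu_{y,u}\|_1\le2\big(1-e^{V(u-\delta)-V(u+\delta)}\big)\le2\big(V(u+\delta)-V(u-\delta)\big).$$
The integral of the right side over $\max\{a,2\delta\}\le u\le La$ telescopes, and is at most $4\delta s\ln L$. For $u\le2\delta$ we have $u\|\nu_{x,u}-\nu_{y,u}\|_1\le4\delta$. Hence
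$$\mathbb{E}\big[u\,\|\nu_{x,u}-\nu_{y,u}\|_1\big]\le8s\delta ,$$
which gives (a). It also gives (b), since on the supports of $\nu_{x,u}$ and $\nu_{y,u}$ the map $H$ is within $u+\|H(x)-H(y)\|$ of $H(x)$. ☐

## 3 Embedding Doubling Metrics into Low Dimensional ℓ_p

Here we treat metrics with few distance scales. Appendix A deduces Theorem 1 from this case. When a pair $x\neq y$ is understood, we write $\Delta h=h(x)-h(y)$ and $d=d(x,y)$.

**Proposition 2.** *Let $m\ge m_0(p,\lambda)$ be an integer. Suppose $X$ has doubling constant at most $\lambda$, at most $2^m$ points, and all distances in $[1,2^m]$. Let $F:X\to\ell_p$ satisfy $d/m\le\|\Delta F\|\le d$ for all pairs. Then for every $0<\epsilon\le1$ there is $G:X\to\ell_p^D$, with $D\le m^{O(\epsilon^{-1/q})}$, such that $\|\Delta G\|=(1\pm\epsilon)\|\Delta F\|$ for all pairs.*

We may assume that $F=(f_\omega)_{\omega\in\Omega}$ with $\Omega$ finite. We omit the index $\omega$ when it is fixed.

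### 3.1 Construction of the Truncations

Let $L=m^3$. For $0\le j\le m$ take a $(2^{j-1}/L^4)$-net $Z_j$, so that $Z_0=X$. As with the rings of neighbors of [Sli05], put
$$\mathcal N(x)=\bigcup_{j=0}^m Z_j\cap B(x,2^{j+2}).$$
By doubling we can fix $R=m^{O(1)}$ such that $R\ge L^6$ and $|\mathcal N(x)|\le R/2$ for all $x$. We first bound the slope of each coordinate, using the iteration of Rubio de Francia [RdF84].

**Claim 3.** *There are functions $g_\omega:X\to(0,\infty)$ such that $\sum_\omega g_\omega(x)^p\le R$ for all $x$, and for all $\omega$, $x$ and $z\in\mathcal N(x)$,*
$$|f_\omega(x)-f_\omega(z)|\le g_\omega(x)\,d(x,z),\qquad g_\omega(z)\le R\,g_\omega(x).$$

*Proof.* Define
$$\gamma_\omega(x)=\frac1{|\Omega|}+\sum_{z\in\mathcal N(x)\setminus\{x\}}\frac{|f_\omega(x)-f_\omega(z)|^p}{d(x,z)^p},\qquad \mathcal Ah(x)=\sum_{z\in\mathcal N(x)}h(z),$$
and $g_\omega^p=\sum_{k\ge0}R^{-k}\mathcal A^k\gamma_\omega$. The bound on the sum follows from $\sum_\omega\mathcal A^k\gamma_\omega(x)\le(R/2)^{k+1}$. The other two bounds follow from $g_\omega^p=\gamma_\omega+\mathcal A(g_\omega^p)/R$. ☐

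For $i\in\mathbb Z$ let $Y_{\omega,i}=\{x: g_\omega(x)\le R^i\}$. When this set is nonempty, let $\delta_{\omega,i}(x)=d(x,Y_{\omega,i})$.

A *smoothing system* is a family of probability measures $\nu_{j,x}$ on $Z_j\cap B(x,2^j/L)$, for $0\le j\le m$ and $x\in X$, such that
$$\|\nu_{j,x}-\nu_{j,y}\|_1\le L^5d(x,y)/2^j .$$
We write $S_jh(x)=\nu_{j,x}h$. Note that $S_0$ is the identity and that $\|S_jF(x)-F(x)\|\le2^j/L$.

Any metrics $\rho_0,\dots,\rho_m$ on $X$ satisfying
$$d/L\le\rho_j\le Ld \tag{2}$$
*induce* a smoothing system. Namely, apply Lemma 1 to $\rho_j$ and $Z_j$, with $a=2^j/L^3$ and $s=O(1)$.

Let $\chi_0,\dots,\chi_m$ be the partition of unity on $[0,2^m]$ for which $\chi_j(2^j)=1$ and each $\chi_j$ is constant on $[0,1]$ and linear between consecutive powers of two. Then $\chi_j$ is $2^{1-j}$-Lipschitz. If $\chi_j(t)>0$ then $t<2^{j+1}$, and also $t>2^{j-1}$ when $j\ge1$. Given a smoothing system, define the *truncations*
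$$f_{\omega,i}(x)=\sum_{j=0}^m\chi_j(\delta_{\omega,i}(x))\,S_jf_\omega(x),$$
with $f_{\omega,i}\equiv0$ if $Y_{\omega,i}$ is empty.

**Claim 4.** *For every smoothing system, every $\omega$ and every $i$ with $Y_i\ne\emptyset$:*

*(a) $f_i=f$ on $Y_i$.*

*(b) If $\chi_j(\delta_i(x))>0$ then $Z_j\cap B(x,2^j)\subseteq Y_{i+1}$.*

*(c) $f_i$ is $R^{i+1}$-Lipschitz.*

*Proof.* Part (a) holds because $S_0$ is the identity. Let $x'$ denote a point of $Y_i$ nearest to $x$. If $\chi_j(\delta_i(x))>0$ then $d(x,x')<2^{j+1}$, so $Z_j\cap B(x,2^j)\subseteq\mathcal N(x')$. Now (b) follows from Claim 3.

For (c), note first that $f$ is $3R^i$-Lipschitz on $Y_i$. Indeed, if $2^{j-1}<d(x,y)\le2^j$, then the point of $Z_j$ nearest to $x$ lies in $\mathcal N(x)\cap\mathcal N(y)$ and is within $d(x,y)$ of $x$.

Now take any pair $x,y$ and write $\delta=\delta_i(x)$. We have $f_i(x)=\mu_xf$, where $\mu_x=\sum_j\chi_j(\delta_i(x))\nu_{j,x}$ is supported in $\mathcal N(x')\cap B(x',2\delta)$. Thus $|f_i(x)-f(x')|\le2R^i\delta$, and similarly at $y$. If $d\ge\delta/16$, passing through $x'$ and $y'$ gives $|\Delta f_i|\lesssim R^id$.

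Suppose $d<\delta/16$. Every $j$ that occurs in $\mu_x$ or $\mu_y$ has $2^j=\Theta(\delta)$ and $\delta<\frac{16}{15}2^{j+1}$. So both measures are supported in $\mathcal N(x')\cap B(x',2\delta)$, where $|f-f(x')|\le2R^i\delta$. Also $\|\mu_x-\mu_y\|_1\lesssim L^5d/\delta$, and hence $|\Delta f_i|\lesssim L^5R^id$. Since $R\ge L^6$ and $m$ is large, (c) follows. ☐

### 3.2 Analysis of the Truncation Error

Fix a pair $x,y$, and let $\ell(\omega)$ be the least $i$ with $x,y\in Y_{\omega,i}$. Then $\Delta f_{\omega,i}=\Delta f_\omega$ for $i\ge\ell(\omega)$. The lower truncations are recorded by the vectors
$$e_t=\big(\Delta f_{\omega,\ell(\omega)-t}\big)_{\omega\in\Omega},\qquad t\ge1 .$$
The *error* of the smoothing system is the least $E$ such that $\sum_{t\ge1}t^2\|e_t\|\le E\|\Delta F\|$ for all pairs.

By Claim 3, $\sum_\omega R^{(\ell(\omega)-1)p}\le2R$. So Claim 4(c) gives $\|e_t\|\le2R^{3-t}d$, and therefore
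$$\sum_{t\ge4}t^2\|e_t\|\le d/m\le\|\Delta F\| . \tag{3}$$
The main step of the proof is to control the three remaining terms.

**Lemma 5.** *There is a smoothing system with error $O(1)$.*

*Proof.* **A general estimate.** Fix a smoothing system, a pair $x,y$ and $t\in\{1,2,3\}$. Put $i(\omega)=\ell(\omega)-t$. Call $j$ *large* if $2^j>16d$, and let
$$\Omega_j=\{\omega:\ Y_{\omega,i(\omega)}\ne\emptyset,\ \chi_j(\delta_{\omega,i(\omega)}(x))>0\}.$$
We claim that
$$\|e_t\|\le2\|\Delta F\|+\Big(\sum_{j\text{ large}}\ \sum_{\omega\in\Omega_j}|\Delta S_jf_\omega|^p\Big)^{1/p}. \tag{4}$$
Coordinates with $Y_{\omega,i(\omega)}=\emptyset$ contribute nothing. For the others, with $i=i(\omega)$,
$$\Delta f_i=\sum_j\chi_j(\delta_i(x))\,\Delta S_jf+\sum_j\big(\chi_j(\delta_i(x))-\chi_j(\delta_i(y))\big)\big(S_jf(y)-f(y)\big).$$
As a vector indexed by $\omega$, the second sum has norm at most $\sum_j2^{1-j}d\cdot2^j/L=2(m+1)d/L$. In the first sum, compare $S_jf$ with $f$ for those $j$ that are not large. These terms have total norm at most $\|\Delta F\|+64d/L$. Jensen's inequality bounds the terms with large $j$ by the last term of (4). Since $(2m+66)d/L\le\|\Delta F\|$, we obtain (4).

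**An initial system.** Take the system induced by $\rho_j=d$. Lemma 1(b) with $H=F$ gives $\|\Delta S_jF\|\lesssim d\le m\|\Delta F\|$. By (3) and (4) the error is $O(m^{1+1/p})$, which is at most $m^2$.

**Improving a system.** Let $1\le M\le m$ be an integer. From any system with error $E\le m^2$ we will construct one with error
$$E'\le C_1\big(M^{1/p}+M^{1/p-1}E\big), \tag{5}$$
where $C_1$ depends only on $p$ and $\lambda$. This proves the lemma. Indeed, since $p>1$, we can choose a constant $M$ with $C_1M^{1/p-1}\le1/2$. For large $m$, iterating (5) keeps the error at most $m^2$ and brings it down to $O(1)$.

Let $f_{\omega,i}$ be the truncations of the given system, and put
$$h_{\omega,i}=\frac1M\sum_{k=1}^Mf_{\omega,i+k},\qquad A=M^{1/p}+M^{1/p-1}E .$$
By Claim 4(a), $h_{\omega,i}=f_\omega$ on $Y_{\omega,i+1}$. Moreover, for every pair,
$$\Big(\sum_\omega\sum_{i<\ell(\omega)}|\Delta h_{\omega,i}|^p\Big)^{1/p}\le A\|\Delta F\| . \tag{6}$$
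To see this, note that the truncations of index at least $\ell(\omega)$ affect only $M$ of the indices $i<\ell(\omega)$, and contribute at most $|\Delta f_\omega|$ to each. Their contribution has norm at most $M^{1/p}\|\Delta F\|$. The truncations of index $\ell(\omega)-t$ appear for $M$ values of $i$, with coefficient $1/M$, so their contribution has norm $M^{1/p-1}\|e_t\|$. The triangle inequality gives (6).

We now build new metrics from the functions $h_{\omega,i}$. Let $I_j(x)$ be the set of $(\omega,i)$ with $Y_{\omega,i}\neq\emptyset$ and $2^{j-2}<\delta_{\omega,i}(x)<2^{j+2}$. Give the complete graph on $X$ the weights
$$w_j(x,y)=\frac{d(x,y)}L+\Big(\sum_{(\omega,i)\in I_j(x)\cap I_j(y)}|\Delta h_{\omega,i}|^p\Big)^{1/p},$$
and let $\rho_j$ be its shortest path metric. If $(\omega,i)\in I_j(x)$, then $x\notin Y_{\omega,i}$, so $i<\ell(\omega)$. Each $(\omega,i)$ lies in $I_j(x)$ for at most four values of $j$. Thus (6) gives
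$$\Big(\sum_jw_j(x,y)^p\Big)^{1/p}\le5A\|\Delta F\| . \tag{7}$$
As $5A\le10m^2\le L$, the metrics $\rho_j$ satisfy (2). Let $S_j'$ be the system they induce.

Fix a pair $x,y$, an index $t\le3$ and a large $j$. The set $\Omega_j$ in (4) does not depend on the system. Consider the map
$$H=\big(h_{\omega,i(\omega)}\big)_{\omega\in\Omega_j}.$$
For $\omega\in\Omega_j$ and $z\in B(x,2^{j-2})$ we have $(\omega,i(\omega))\in I_j(z)$. Hence $\|H(z)-H(z')\|\le w_j(z,z')$ for $z,z'$ in this ball.

A path from $x$ or $y$ of $w_j$-length at most $2^j/L^2$ has $d$-length at most $2^j/L$, so it stays in this ball. Summing along shortest paths shows that $H$ satisfies the hypothesis of Lemma 1(b). We conclude that $\|\Delta S_j'H\|\lesssim w_j(x,y)$.

Finally, the measures defining $S'_j$ at $x$ and at $y$ are supported in $Z_j\cap B(x,2^j)$. By Claim 4(b), $h_{\omega,i(\omega)}=f_\omega$ on this set for every $\omega\in\Omega_j$. Therefore
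$$\sum_{\omega\in\Omega_j}|\Delta S'_jf_\omega|^p=\|\Delta S'_jH\|^p\lesssim w_j(x,y)^p .$$
Substituting in (4) for the new system, and using (7) and (3), gives (5). ☐

### 3.3 Splitting the Coordinates

Fix a system as in Lemma 5, and a positive integer $\Lambda$. Let $\varphi:\mathbb Z\to[0,1]$ be the multiple of $k\mapsto\max\{0,\Lambda-|k-\Lambda|\}$ with $\|\varphi\|=1$. The unit vectors $\varphi_i=(\varphi(i-u))_{u\in\mathbb Z}$ satisfy $\|\varphi_i-\varphi_{i'}\|\lesssim|i-i'|/\Lambda$. Define
$$\Phi_\omega(x)=\sum_{i\in\mathbb Z}\big(f_{\omega,i}(x)-f_{\omega,i-1}(x)\big)\varphi_i,\qquad\Phi=\bigoplus_\omega\Phi_\omega .$$
The sum is finite, since $f_{\omega,i}=0$ for very small $i$ and $f_{\omega,i}=f_\omega$ for very large $i$.

**Lemma 6.** *For all pairs, $\|\Delta\Phi\|^p=\big(1\pm O(\Lambda^{-q})\big)\|\Delta F\|^p$.*

*Proof.* Fix $\omega$, and put $\ell=\ell(\omega)$ and $b_\omega=\sum_{t\ge1}t^2|\Delta f_{\ell-t}|$. Summation by parts gives
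$$\Delta\Phi_\omega=(\Delta f)\,\varphi_\ell+W,\qquad W=\sum_{t\ge1}(\Delta f_{\ell-t})(\varphi_{\ell-t}-\varphi_{\ell-t+1}).$$
Thus $\|W\|\lesssim b_\omega/\Lambda$. Both $\varphi_\ell$ and $\varphi_{\ell-t}$ are unit vectors, so applying (1) with $a=1$ to their difference gives $|\langle J\varphi_\ell,\varphi_{\ell-t}-\varphi_\ell\rangle|\lesssim(t/\Lambda)^q$. It follows that $|\langle J\varphi_\ell,W\rangle|\lesssim b_\omega/\Lambda^q$. A second use of (1) yields
$$\big|\,\|\Delta\Phi_\omega\|^p-|\Delta f_\omega|^p\big|\lesssim\Lambda^{-q}\big(|\Delta f_\omega|+b_\omega\big)^p .$$
Sum over $\omega$, and use $\|(b_\omega)_\omega\|\le\sum_tt^2\|e_t\|\lesssim\|\Delta F\|$. ☐

Index the coordinates of $\Phi$ that are not identically zero by $\alpha=(\omega,u)$. Set $r_\alpha=R^{u-1}$ and $T=R^{2\Lambda+3}$. The function $\Phi_\alpha$ involves only the truncations $f_{\omega,i}$ with $u-1\le i\le u+2\Lambda$. By Claim 4 it is $Tr_\alpha$-Lipschitz, and it vanishes wherever $g_\omega\le r_\alpha$. So by Claim 3, for every $x$,
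$$\sum_{\alpha:\ \Phi_\alpha(x)\ne0}r_\alpha^p\le2R . \tag{8}$$

### 3.4 Sampling

Let $\eta=(Tm)^{-p}R^{-2}\Lambda^{-2}$. Select each $\alpha$ independently with probability $\eta r_\alpha^p$, and let $\xi:X\to\mathbb R$ be the sum of $\Phi_\alpha/r_\alpha$ over the selected indices.

For a pair $x,y$, let $N$ count the selected $\alpha$ for which $\Phi_\alpha(x)\neq0$ or $\Phi_\alpha(y)\ne0$. Then $|\Delta\xi|\le NTd$, and (8) gives $\Pr[N\ge k]\le(4R\eta)^k$. Hence
$$\mathbb{E}\big[|\Delta\xi|^p\mathbf 1_{N=1}\big]=(1-O(R\eta))\,\eta\|\Delta\Phi\|^p,$$
$$\mathbb{E}\big[|\Delta\xi|^p\mathbf 1_{N\ge2}\big]\lesssim(Td)^p(R\eta)^2\le\eta\Lambda^{-2}\|\Delta F\|^p .$$
By Lemma 6, the variable $|\Delta\xi|^p\mathbf 1_{N\le T}/(\eta\|\Delta F\|^p)$ has mean $1\pm O(\Lambda^{-q})$. It is bounded by $Q=(T^2m)^p/\eta$.

Take $D=\lceil2m\Lambda^4Q^2\rceil=T^{O(1)}$ independent copies $\xi_1,\dots,\xi_D$. By Hoeffding's inequality, the empirical mean of this variable is within $\Lambda^{-2}$ of its expectation except with probability $2e^{-4m}$. There are at most $4^m$ pairs. The probability that $N>T$ for some pair and some copy is at most $4^mD2^{-T}$, which is below $1/2$ for large $m$. So with positive probability the map
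$$G=(\eta D)^{-1/p}(\xi_1,\dots,\xi_D)$$
satisfies $\|\Delta G\|^p=(1\pm O(\Lambda^{-q}))\|\Delta F\|^p$ for all pairs. Since $D\le m^{O(\Lambda)}$, choosing $\Lambda=\Theta(\epsilon^{-1/q})$ proves Proposition 2.

## 4 A Lower Bound for p > 2

This section proves Theorem 2. We fix $p>2$, and do not keep the notation of Section 3.

### 4.1 The Potential Function

Let $\tau$ equal $1$ with probability $2/3$ and $-2$ with probability $1/3$, so that $\mathbb E\tau=0$. Put $\psi(a)=\mathbb E|a+\tau|^p-|a|^p$.

**Claim 7.** *The function $\psi$ has a unique minimizer $\alpha$. It satisfies $0<\alpha<2$ and $\psi''(\alpha)>0$. Also $\psi(a)\gtrsim|a|^{p-2}$ for large $|a|$.*

*Proof.* Let $K(t)$ equal $(2+t)/3$ on $[-2,0]$, equal $2(1-t)/3$ on $[0,1]$, and vanish elsewhere. Taylor's formula gives $\psi(a)=p(p-1)\int K(x-a)|x|^{p-2}dx$, which proves the last assertion. With $w(x)=p(p-1)(p-2)|x|^{p-3}\operatorname{sgn}x$,
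$$\psi'(a)=\int K(x-a)w(x)\,dx,\qquad\psi''(a)=-\int K'(x-a)w(x)\,dx .$$
So $\psi'>0$ on $[2,\infty)$ and $\psi'<0$ on $(-\infty,-1]$. The function $k=-K'/K$, with $k(0)=0$, is strictly increasing on $(-2,1)$. At a critical point $a\in(-1,2)$ we therefore have
$$\psi''(a)=\int_{a-2}^{a+1} K(x-a)\big(k(x-a)-k(-a)\big)w(x)\,dx>0 .$$
Hence there is exactly one critical point. It is positive because $\psi'(0)=p(2-2^{p-1})/3<0$. ☐

Put $\kappa=\psi(\alpha)$. Let $\zeta$ be the random vector equal to $(\tau,0)$ or $(0,\tau)$ according to an independent fair coin. Fix smooth functions $\theta,\vartheta$ with values in $[0,1]$, where $\theta=1$ on $[0,2]$, $\theta=0$ on $[3,\infty)$, $\vartheta(1)=1$, and $\vartheta$ is supported in $[3/4,5/4]$. For $\xi\in\mathbb R^2$ and $s>0$ define
$$\Psi(\xi)=|\xi_1|^p+|\xi_2|^p,\qquad\Gamma_s(\xi)=|\xi_1|^p\,\theta(|\xi_1|/s)\,\vartheta(\xi_2/\xi_1),$$
with $\Gamma_s(\xi)=0$ if $\xi_1=0$.

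A step from $\xi$ to $\xi+b\zeta$, with $b\ne0$, raises the mean of $\Psi$ by at least $\kappa|b|^p$, with equality only at $\xi=(\alpha b,\alpha b)$. Such a step leaves the diagonal, so it cannot be repeated. The next lemma is a stable form of this observation.

**Lemma 8.** *For all $s>0$ and $0<\delta\le\delta_0(p)$, the function $\Theta=\Psi-\delta\Gamma_s$ is nonnegative and convex, satisfies $|\nabla\Theta(\xi)|\lesssim|\xi|^{p-1}$, and for all $\xi\in\mathbb R^2$ and $b\in\mathbb R$,*
$$\mathbb E\,\Theta(\xi+b\zeta)-\Theta(\xi)\ge\big(\kappa-O(\delta^2)\big)|b|^p+\delta\,\Gamma_s(\alpha b,\alpha b). \tag{9}$$

*Proof.* Uniformly in $s$, the derivatives of $\Gamma_s$ of order $k\le2$ are $O(|\xi|^{p-k})$. On the support of $\Gamma_s$ the two coordinates are comparable, so the eigenvalues of the Hessian of $\Psi$ there are $\gtrsim|\xi|^{p-2}$. Together with $\Gamma_s\le\Psi$, this proves everything except (9).

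Since $\Gamma_s(b\xi)=|b|^p\Gamma_{s/|b|}(\xi)$ for $b\neq0$, it suffices to prove (9) for $b=1$. Put $\xi^*=(\alpha,\alpha)$ and
$$\phi(\xi)=\frac{\psi(\xi_1)+\psi(\xi_2)}2-\kappa,\qquad\gamma(\xi)=\mathbb E\,\Gamma_s(\xi+\zeta)-\Gamma_s(\xi)+\Gamma_s(\xi^*).$$
We need $\phi-\delta\gamma\ge-O(\delta^2)$.

Outside a large fixed disk, $\phi\gtrsim|\xi|^{p-2}$, while $|\gamma|\lesssim|\xi|^{p-2}$ because $\mathbb E\zeta=0$. So $\phi-\delta\gamma\ge0$ there.

Inside the disk, Claim 7 gives $\phi\gtrsim|\xi-\xi^*|^2$. Since $0<\alpha<2$, the ratio of the coordinates of $\xi^*+\zeta$ is never in $[3/4,5/4]$. Thus $\gamma(\xi^*)=0$ and $|\gamma|\lesssim|\xi-\xi^*|$. Minimizing a quadratic in $|\xi-\xi^*|$ finishes the proof. ☐

We extend $\Psi$, $\Gamma_s$ and $\Theta$ to pairs of vectors by summing over coordinates. For example, $\Psi(U,V)=\|U\|^p+\|V\|^p$.

### 4.2 Construction

Let $m$ be a large integer and let $M<m$ be a positive integer. Put
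$$N=m^{\lceil p\rceil+5},\qquad T=N^{\lceil p\rceil+5},\qquad\beta=N^{-T}.$$
The ambient $\ell_p$ space has seven coordinates $e_0,\dots,e_6$, and one more for each leaf of a complete $m$-ary tree of height $M+1$. A *vector of rank $k$* is the indicator of the leaves below a node of height $k$, scaled to norm one. If $w$ has rank $k\ge1$, then $m^{1/p}w=h_1(w)+\dots+h_m(w)$, where the $h_i(w)$ are disjointly supported vectors of rank $k-1$.

A *patch* $P$ consists of a parallelogram $\{y+r(s_1u+s_2v):0\le s_1,s_2\le1\}$, possibly degenerate, and a label $(w,t)$. Here $w$ is a vector of some rank, called the rank of $P$, and $0\le t\le m$. We call $y$ the *origin*, $r$ the *size* and $(u,v)$ the *frame*. A patch is *initial* if $t=0$ and $u=v=\alpha m^{1/p}w$. It is *active* if its rank is positive and $t<m$.

Put $h=h_{t+1}(w)$ if $P$ is active, and $h=0$ otherwise. The *slab* of $P$ is the image of
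$$\pi_P(s)=y+r(s_1u+s_2v+s_3h),\qquad s\in[0,1]^2\times[0,\beta].$$
A *cell* is a cube in the regular subdivision of $[0,1]^2\times[0,\beta]$ into cubes of side $\beta N^{-k}$, for some $0\le k\le T$.

Start with one initial patch of rank $M+1$ and size $1$, in generation $0$. An active patch $P$ has five children for each cell. If the cell has center $z$ and side $\sigma$, they have origin $\pi_P(z)$ and size $r\sigma/m$, and they are:

- four *continuing* children, with label $(w,t+1)$ and frame $(u+\zeta_1h,\ v+\zeta_2h)$, one for each value of $\zeta$;
- one initial child, with label $(h,0)$.

Each of these parallelograms lies in the image of the cell under $\pi_P$. In all, $P$ has at most $\beta^{-6}$ children, with sizes in $[\beta^3r,\beta r]$. Number them $1,2,\dots$, and translate the $i$-th child by $i\beta^{10}r\,e_{g\bmod7}$, where $g$ is the generation of $P$. Each translation has length at most $\beta^4r$. Then continue recursively.

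In every frame with label $(w,t)$ of positive rank, $u$ and $v$ are combinations of the $h_i(w)$ with coefficients in $[-3,3]$, and the coefficients with $i>t$ equal $\alpha$. In particular, every frame has $\|u\|,\|v\|\le3m^{1/p}\le m$. For an active patch,
$$\mathbb E\,\Psi(u+\zeta_1h,\ v+\zeta_2h)=\Psi(u,v)+\kappa . \tag{10}$$

The recursion has depth at most $m(M+1)\le m^2$. Let $Y$ be the union of all the slabs, and let $X$ be a $\beta^{3m^2+4}$-net of $Y$. There are at most $2\beta^{-6m^2}$ slabs, each of dimension at most three and diameter at most $3m$. Hence
$$\log|X|\lesssim m^2\log(1/\beta),\qquad\text{so}\qquad\log|X|\le m^{C_2} \tag{11}$$
for a constant $C_2=C_2(p)$.

**Claim 9.** *The doubling constant of $X$ is at most a universal constant $\lambda_0$.*

*Proof.* Let $Y(P)$ be the union of the slabs of $P$ and its descendants. Suppose $P$ has size $r$ and generation $g$. We need two observations.

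First, the slab of a child lies within $2\beta^2r$ of the slab of $P$. Summing over generations, $Y(P)$ lies within $4\beta^2r$ of the slab of $P$.

Second, the coordinate $e_{g\bmod7}$ is constant on the slab of $P$. If $P_i$ is the $i$-th child, then on $Y(P_i)$ this coordinate exceeds that constant by $i\beta^{10}r$, up to an error of at most $\sum_{k\ge1}\beta^{7k+4}r\le2\beta^{11}r$. So the slab of $P$ and the sets $Y(P_i)$ are at mutual distances greater than $\beta^{10}r/2$.

Now take $x\in Y$ and a radius $\rho$. Follow the chain of patches from the root to the one whose slab contains $x$. If all of them have $\beta^{10}r/2\ge\rho$, then $B(x,\rho)\cap Y$ lies in a single slab.

Otherwise, let $P$ be the first with $\beta^{10}r/2<\rho$. Then $B(x,\rho)\cap Y\subseteq Y(P)$. A label has at most two successor labels, so $P$ and its next nine generations use at most $2^{10}$ different vectors $h$. Their slabs lie in an affine subspace whose direction is spanned by these vectors, the frame of $P$, and $e_0,\dots,e_6$. By the first observation, $Y(P)$ lies within $4\beta^{11}r\le\rho/16$ of this subspace.

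In both cases $B(x,\rho)\cap Y$ lies within $\rho/16$ of an affine subspace of dimension at most $2^{10}+9$. By a volume argument, any subset of it with pairwise distances greater than $\rho/2$ has size bounded by a universal constant. ☐

### 4.3 Differentiating an Embedding

Assume $1/m\le\epsilon\le\epsilon_0(p)$. Let $G:X\to\ell_p^D$ be non-contracting and $(1+\epsilon)$-Lipschitz. Extend $G$ to $Y$ by using a nearest point of $X$, with ties broken by a fixed order. For all $z,z'\in Y$ and the size $r$ of any patch,
$$\|z-z'\|-4\beta^4r\le\|G(z)-G(z')\|\le(1+\epsilon)\|z-z'\|+4\beta^4r . \tag{12}$$
Put $\eta=m^3/N$. We say that $(U,V)$ is a *derivative* of a patch if
$$\big\|G\big(y+r(s_1u+s_2v)\big)-G(y)-r(s_1U+s_2V)\big\|\le\eta r\qquad\text{for all }0\le s_1,s_2\le1 .$$
By (12) we then have $\|u\|-2\eta\le\|U\|\le(1+\epsilon)\|u\|+2\eta$, and likewise for $V$. In particular,
$$|\Psi(U,V)-\Psi(u,v)|\lesssim\epsilon m . \tag{13}$$
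A vector $W$ *represents* an initial patch if $(\alpha m^{1/p}W,\alpha m^{1/p}W)$ is a derivative of it. Such a vector has $\|W\|=1\pm O(\epsilon)$.

**Lemma 10.** *For every active patch $P$ there are a cell and vectors $A_1,A_2,A_3\in\ell_p^D$ such that:*

*(a) the continuing children at this cell have derivatives $(A_1+\zeta_1A_3,\ A_2+\zeta_2A_3)$;*

*(b) $A_3$ represents the initial child at this cell.*

*If $P$ has a derivative $(U,V)$ and $\Theta$ is a function from Lemma 8, we can also ensure that $\Theta(A_1,A_2)\ge\Theta(U,V)-O(\epsilon)$.*

*Proof.* Put $\tilde G=(G\circ\pi_P)/r$, so that $\|\tilde G(s)-\tilde G(s')\|\le6m\|s-s'\|_\infty+4\beta^4$. For a cell $Q$ and $i\le3$, take the mean of $\tilde G$ over the upper face of $Q$ in direction $i$, subtract its mean over the lower face, and divide by the side of $Q$. Call the result $A_i(Q)$. Then $\|A_i(Q)\|\le7m$. By telescoping, $A_i(Q)$ is the average of $A_i(Q')$ over the $N^3$ subcells $Q'$ of $Q$ at the next level.

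Fix a function $\Theta$ from Lemma 8, and consider
$$\Pi(Q)=\Theta\big(A_1(Q),A_2(Q)\big)+\frac1N\sum_{i=1}^3\|A_i(Q)\|^p ,$$
which lies between $0$ and $O(m^p)$. Suppose that some subcell has $\|A_i(Q')-A_i(Q)\|>1/N$ for some $i$. By convexity of $\Theta$ and uniform convexity, the average of $\Pi$ over the subcells exceeds $\Pi(Q)$ by $\Omega(N^{-p-4})$. We then move to a subcell that maximizes $\Pi$.

Starting from any cell $Q_0$ of side $\beta$, this process stops after $O(m^pN^{p+4})<T$ moves. It ends at a cell $Q$, of side $\sigma$ say, with $\Pi(Q)\ge\Pi(Q_0)$ and $\|A_i(Q')-A_i(Q)\|\le1/N$ for all subcells and all $i$. Set $A_i=A_i(Q)$.

On each subcell, $\tilde G$ varies by $O(m\sigma/N)$. Telescoping the face means along a row of subcells, in each of the three directions in turn, gives
$$\Big\|\tilde G(s)-\tilde G(s')-\sum_i(s_i-s_i')A_i\Big\|\lesssim m\sigma/N\qquad(s,s'\in Q).$$
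The children at $Q$ have size $r\sigma/m$, and were translated by at most $\beta$ times their size. So the derivatives in (a) and (b) are valid with error $O(m^2/N+\beta)\le\eta$.

Finally, suppose $(U,V)$ is a derivative of $P$. The average of $(A_1(Q_0),A_2(Q_0))$ over the cells of side $\beta$ is within $O(\eta)$ of $(U,V)$, again by telescoping. On vectors of norm $O(m)$, the function $\Theta$ is $O(m^{p-1})$-Lipschitz. By convexity we can choose $Q_0$ with $\Pi(Q_0)\ge\Theta(U,V)-O(m^{p-1}\eta)$. Then
$$\Theta(A_1,A_2)\ge\Theta(U,V)-O(m^{p-1}\eta+m^p/N),$$
and the error is $O(1/m)=O(\epsilon)$. ☐

### 4.4 Dimension Bound

We measure the mass of a vector on its small coordinates by
$$\mu_k(W)=\sum_{j=1}^D|W_j|^p\,\theta\big(m^{k/p}|W_j|\big).$$

**Lemma 11.** *There is $C_3=C_3(p)$ such that if $W$ represents an initial patch of rank $k$, then $\mu_k(W)\ge1-C_3(k+1)\sqrt\epsilon$.*

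*Proof.* We use induction on $k$. For $k=0$ we have $\|W\|\le2$, so $\mu_0(W)=\|W\|^p\ge1-O(\epsilon)$.

Let $k\ge1$. Take $\Theta=\Psi-\delta\Gamma_s$ with $\delta=\sqrt\epsilon$ and $s=\alpha m^{-(k-1)/p}$. For every vector $H$,
$$\Gamma_s(\alpha H,\alpha H)=\alpha^p\mu_{k-1}(H),\qquad\Gamma_s(\alpha m^{1/p}H,\alpha m^{1/p}H)=\alpha^pm\,\mu_k(H).$$
We construct patches $P_0,\dots,P_m$, each a continuing child of the previous one, with frames $(u_t,v_t)$ and derivatives $(U_t,V_t)$. Here $P_0$ is the given patch, and $U_0=V_0=\alpha m^{1/p}W$. Put
$$E_t=\Theta(U_t,V_t)-\Psi(u_t,v_t).$$

Given $P_t$ with $t<m$, apply Lemma 10. By part (b) and induction, $\|A_3\|=1\pm O(\epsilon)$ and $\mu_{k-1}(A_3)\ge1-C_3k\sqrt\epsilon$. Summing (9) over the coordinates gives
$$\mathbb E\,\Theta(A_1+\zeta_1A_3,\ A_2+\zeta_2A_3)\ge\Theta(U_t,V_t)+\kappa+\delta\alpha^p\big(1-C_3k\sqrt\epsilon\big)-O(\epsilon).$$
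Subtracting (10), we find a continuing child $P_{t+1}$ with
$$E_{t+1}\ge E_t+\delta\alpha^p\big(1-C_3k\sqrt\epsilon\big)-O(\epsilon).$$

On the other hand, (13) gives $E_m\le O(\epsilon m)$ and $E_0\ge-\delta\alpha^pm\,\mu_k(W)-O(\epsilon m)$. Summing over $t$ and dividing by $\delta\alpha^pm$,
$$\mu_k(W)\ge1-C_3k\sqrt\epsilon-O(\sqrt\epsilon).$$
The implied constant does not depend on $k$ or $C_3$, so the induction closes when $C_3$ is large enough. ☐

To finish the proof of Theorem 2, take
$$m=\big\lfloor(\log n)^{1/C_2}\big\rfloor,\qquad M=\big\lfloor1/(2C_3\sqrt\epsilon)\big\rfloor-1 .$$
If $c$ is small enough and $(\log n)^{-c}\le\epsilon\le c$, then $m$ is large, $\epsilon\ge1/m$ and $1\le M<m$. By (11) and Claim 9, $X$ has at most $n$ points and doubling constant at most $\lambda_0$.

Applying Lemma 10(b) to the root gives a vector $W\in\ell_p^D$ that represents an initial patch of rank $M$. By Lemma 11, $\mu_M(W)\ge1/2$. Each coordinate contributes at most $3^pm^{-M}$ to $\mu_M(W)$. Therefore
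$$D\ge\frac{m^M}{2\cdot3^p}\ge(\log n)^{c/\sqrt\epsilon}.$$

## A Proof of Theorem 1 for Arbitrary Aspect Ratio

We contract short distances and reuse coordinates for distant scales, a standard device that also appears in [Nei16]. To keep the loss at $1+\epsilon$ in $\ell_p$, we use overlapping ranges of scales and smooth their endpoints by Lemma 1.

By [Bal90] we may assume that $n$ is large and that $\epsilon\ge(\log n)^{-2}$, since otherwise the claimed bound on $D$ exceeds $n^2$ for a suitable $C$. Let $F:X\to\ell_p$ be an optimal embedding, normalized so that $d_F(x,y)=\|F(x)-F(y)\|$ satisfies $d/c_p(X)\le d_F\le d$. Put $k=\lceil1/\epsilon\rceil+2$, and $t_b=n^{4b}$ for $b\in\mathbb Z$.

### A.1 Construction

In the complete graph on $X$ with weights $d_F$, set every weight that is at most $t_{b-1}$ to zero. The resulting shortest path pseudometric $\rho_b$ satisfies $d_F-nt_{b-1}\le\rho_b\le d_F$. Apply Lemma 1 to $\rho_b$ with $Z=X$, $L=n$, $s=1$ and $a=t_b/n$, and let $S_b$ be the resulting averaging operator. Its measure at $x$ is supported within $d_F$-distance $2t_b$ of $x$. Its measures at $x$ and $y$ coincide if $d_F(x,y)\le t_{b-1}$.

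A *$b$-cluster* is a connected component of the graph that joins the pairs with $d_F\le2t_{b+k}$. In each $b$-cluster take a $t_{b-1}$-net with respect to $d_F$. With respect to $d$, this net has doubling constant at most $\lambda^2$ and aspect ratio at most $2n^{4k+5}c_p(X)$.

Since $c_p(X)=O(\log n)$, after rescaling we can apply Proposition 2 to each net, with $m=O(k\log n)=(\log n)^{O(1)}$. Extend each of the resulting maps to its cluster by using a nearest net point. Together they form a map $G_b:X\to\ell_p^{D_0}$, with $D_0\le(\log n)^{O(\epsilon^{-1/q})}$, such that for $x,y$ in the same $b$-cluster,
$$\|G_b(x)-G_b(y)\|=(1\pm\epsilon)\,d_F(x,y)\pm4t_{b-1}. \tag{14}$$
Define
$$H_b=S_bG_b-S_{b+k}G_b,\qquad G=k^{-1/p}\bigoplus_{r=0}^{k+1}\ \sum_{b\equiv r\ (\mathrm{mod}\ k+2)}H_b .$$
Only finitely many $H_b$ are nonzero. Indeed, $S_b$ is the identity for very small $b$, and is the mean over $X$ for very large $b$. The dimension of $G$ is $(k+2)D_0\le(\log n)^{O(\epsilon^{-1/q})}$.

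### A.2 Distortion Bound

Fix a pair $x,y$, and write $\sigma=d_F(x,y)$ with $t_i\le\sigma<t_{i+1}$. The measures of $S_b$ and $S_{b+k}$ at any point are supported in the $b$-cluster of that point. If $b+k\ge i+1$, then $x$ and $y$ lie in the same $b$-cluster. There are four cases.

1. If $b\ge i+2$, both operators use the same measure at $x$ and at $y$. So $\Delta H_b=0$.

2. If $b\le i-k$, then (14) gives $\|H_b(z)\|\lesssim t_{b+k}$ for all $z$. Thus $\|\Delta H_{i-k}\|\lesssim\sigma$, and $\sum_{b<i-k}\|\Delta H_b\|\lesssim\sigma/n^4$.

3. If $i-k+2\le b\le i-1$, then $\Delta S_{b+k}G_b=0$ and $\|\Delta S_bG_b-\Delta G_b\|\lesssim t_b\le\sigma/n^4$. So $\|\Delta H_b\|=(1\pm O(\epsilon))\sigma$.

4. If $b\in\{i-k+1,\,i,\,i+1\}$, then by (14) the map $G_b/4$ satisfies the hypothesis of Lemma 1(b) for both $S_b$ and $S_{b+k}$. Hence $\|\Delta H_b\|\lesssim\sigma+t_{b-1}\lesssim\sigma$.

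The $k+2$ indices $i-k\le b\le i+1$ occupy different summands of $G$. Of these, $k-2$ contribute a vector of norm $(1\pm O(\epsilon))\sigma$, and four contribute a vector of norm $O(\sigma)$. All other indices together contribute $O(\sigma/n^4)$. Therefore
$$\|\Delta G\|=\big(1\pm O(\epsilon+1/k)\big)\sigma=(1\pm O(\epsilon))\,\|\Delta F\| .$$
Replacing $\epsilon$ by a small constant multiple of itself proves Theorem 1.
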